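\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\oS}{\mathring{\mathcal{S}}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\ZZ}{\boldsymbol{Z}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\UU}{\boldsymbol{U}}
\newcommand{\VV}{\boldsymbol{V}}
\newcommand{\oH}{\overline{H}}
\newcommand{\uH}{\underline{H}}
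\newcommand{\hM}{\widehat{M}}
\newcommand{\e}{\varepsilon}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Error}{\mathrm{Error}}
\newcommand{\RIT}{\mathcal{R}_{\mathrm{IT}}}
\newcommand{\ROP}{\mathcal{R}_{\mathrm{OP}}}
\allowdisplaybreaks

\title{A First-Moment Proof of the Coding Theorem for\\
Relayless Networks with General Message Access Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Muramatsu's multi-letter formula for the capacity region of a relayless network with a general message access structure. The network has finitely many terminals and finite input alphabets, the auxiliary sources are discrete, and the criterion is average error probability. The channel may have arbitrary memory. We analyze the original code, built from constrained-random-number generators and independent functions with the hash property. One change of measure and one first-moment estimate of collisions handle all encoders and decoders together.
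\end{abstract}

\section{Introduction}

This paper concerns channel coding over a single-hop network in which each encoder knows a prescribed set of messages and each decoder requests a prescribed set. The model covers broadcast channels \cite{C72}, multiple-access channels with common messages \cite{SW73}, and interference channels \cite{HK81}. Its capacity region was expressed by mutual information rates in \cite{SV06} and by entropy rates of independent auxiliary sources in \cite{MM18}. Extending the constructions of \cite{MM18}\cite{ICC}, Muramatsu \cite{M22} allowed the auxiliary sources to be correlated along the access structure. He achieved the resulting region with constrained-random-number generators \cite{CRNG} and functions having the hash property, which include sparse matrices.

Our contribution is a simpler proof of both theorems of \cite{M22}: the capacity formula and the coding theorem for that code. The proof in \cite{M22} has two branches. For the encoders, a second-moment computation on a typical set shows that bin indices are nearly uniform, and the approximation errors are accumulated along the generators. For the decoders, a collision-resistance lemma is applied to a typical-set decoder, which is then compared with the stochastic decoder actually used. The method of output statistics of random binning \cite{OSRB}\cite{YAG13a} likewise combines a uniformity theorem with a Slepian--Wolf theorem.

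We do not prove uniformity of bin indices. The probability of success is at least the expected reciprocal of a product, with one factor for each generator and one for each decoder. Each factor is a weighted count of collisions, and we need only its mean. The exceptional collisions permitted by the hash property are removed beforehand by a single union bound, so no typical set and no second decoder are needed. The resulting bound holds at every block length. It also covers zero rates, where the passage from strict to non-strict inequalities requires an argument (Remark~\ref{rem:boundary}).

The closest earlier method is that of Yassaee, Aref, and Gohari \cite{YAG13b}, who apply Jensen's inequality to a product of normalizing constants for codebooks with independently drawn codewords. Our inequality (\ref{eq:tangent}) is a linearized form of their step. Our decoder terms are those of their one-shot Slepian--Wolf bound \cite[Theorem 2]{YAG13a}. What we add is the treatment of the encoders' bin masses by the same collision estimate as the decoders', for every ensemble with the hash property. Short one-shot proofs also follow from the Poisson matching lemma \cite{LA21}\cite{LL24}, but they use a different code. The region, the code, and the choice of auxiliary sources in the converse are taken from \cite{M22}. No lemma of that paper is assumed.

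We use the following notation. For an index set $\T$, we write $v_{\T}\equiv\{v_s\}_{s\in\T}$ and $\C_{\T}\equiv\prod_{s\in\T}\C_s$, with $|\C_{\emptyset}|=1$. Functions act componentwise, so that $f_{\T}(z_{\T})\equiv\{f_s(z_s)\}_{s\in\T}$. The indicator of a statement is $\chi(\cdot)$, and logarithms are to base 2.

The finite sets $\I$, $\J$, and $\cS$ index the encoders, the decoders, and the messages. A channel is any sequence $\{\mu_{Y^n_{\J}|X^n_{\I}}\}_{n=1}^{\infty}$ of conditional distributions with finite input alphabets and arbitrary output alphabets. The messages $M_s$ are independent, and $M_s$ is uniform on a finite set $\M_s$. We usually suppress the block length $n$.

\section{Message Access Structure}
\label{sec:access}

An access structure is a set $\A\subset\cS\times\I$, where $(s,i)\in\A$ means that Encoder $i$ knows Message $s$. Put
\[
 \I(s)\equiv\{i:(s,i)\in\A\},
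 \qquad
 \cS(i)\equiv\{s:(s,i)\in\A\}.
\]
List the distinct sets among $\{\I(s)\}_{s\in\cS}$ as $\I_1,\ldots,\I_K$, in order of non-increasing cardinality, and define
\[
 \cS_k\equiv\{s:\I(s)=\I_k\},
 \qquad
 \oS_k\equiv\{s:\I(s)\supsetneq\I_k\}.
\]
We call $\cS_k$ the $k$-th \emph{block}. Two facts are immediate from the definitions.
\begin{itemize}
 \item The blocks partition $\cS$, and $\oS_k$ is a union of blocks with index less than $k$.
 \item The set $\cS(i)$ is the union of the blocks $\cS_k$ with $i\in\I_k$, and it contains $\oS_k$ for each such $k$.
\end{itemize}

\begin{example}
Suppose that Encoders 1 and 2 share Message 0 and have private Messages 1 and 2, respectively. The blocks are $\{0\}$, $\{1\}$, and $\{2\}$, with $\oS_1=\emptyset$ and $\oS_2=\oS_3=\{0\}$.
\end{example}

\section{Capacity Region}

Encoder $i$ maps $M_{\cS(i)}$ to $X_i$. Decoder $j$ maps $Y_j$ to an estimate of $M_{\D(j)}$, where $\D(j)\subset\cS$ is given. Each terminal may use private randomness. A vector $R_{\cS}$ of non-negative rates is \emph{achievable} if there is a sequence of codes for which
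\[
 \liminf_{n\to\infty}\frac1n\log|\M_s|\geq R_s
 \quad\text{for all } s\in\cS
\]
and the probability that some decoder errs tends to zero. The capacity region $\ROP$ is the closure of the set of achievable vectors.

An \emph{auxiliary source} consists, for each $n$, of random variables $Z_s$ on finite or countable alphabets $\Z_s$, together with conditional distributions $\mu_{X_i|Z_{\cS(i)}}$, such that
\begin{equation}
 \mu(z_{\cS})=\prod_{k=1}^K\mu(z_{\cS_k}|z_{\oS_k}).
 \label{eq:factor}
\end{equation}
Given $Z_{\cS}$, the inputs $X_i$ are drawn independently from $\mu_{X_i|Z_{\cS(i)}}$ and sent through the channel to produce $Y_{\J}$. The symbol $\mu$ without a subscript always refers to this joint distribution. Conditional distributions are fixed arbitrarily on conditions of probability zero. Boldface letters denote sequences in $n$, and the spectral entropy rates $\uH$ and $\oH$ are defined in Appendix~\ref{app:spectrum}.

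Let $\RIT$ be the set of non-negative vectors $R_{\cS}$ for which there are an auxiliary source and real numbers $r_{\cS}$ such that
\begin{align}
 \sum_{s\in\T}[R_s+r_s]
 &\leq\uH(\ZZ_{\T}|\ZZ_{\oS_k})
 &&\text{for all $k$ and }\emptyset\neq\T\subset\cS_k,
 \label{eq:enc}
 \\
 \sum_{s\in\T}r_s
 &\geq\oH(\ZZ_{\T}|\YY_j,\ZZ_{\D(j)\setminus\T})
 &&\text{for all $j$ and }\emptyset\neq\T\subset\D(j).
 \label{eq:dec}
\end{align}

\begin{thm}[{\cite[Theorem 1]{M22}}]
\label{thm:capacity}
For every channel, access structure, and family $\{\D(j)\}_{j\in\J}$ as above,
\[
 \ROP=\RIT.
\]
\end{thm}

Section~\ref{sec:converse} proves $\ROP\subset\RIT$. Sections~\ref{sec:code}--\ref{sec:achievability} prove the reverse inclusion.

\section{Proof of the Converse}
\label{sec:converse}

Let $R_{\cS}\in\ROP$. There are integers $n_1<n_2<\cdots$ such that every $n\geq n_l$ admits a code with rates at least $R_s-1/l$ and error probability at most $1/l$. Using these codes for $n_l\leq n<n_{l+1}$ shows that $R_{\cS}$ is itself achievable.

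For this sequence of codes, take $Z_s\equiv M_s$ and $r_s\equiv0$, and let $\mu_{X_i|Z_{\cS(i)}}$ be Encoder $i$. The messages are independent and uniform. Hence (\ref{eq:factor}) holds, and for $\T\subset\cS_k$,
\[
 \uH(\ZZ_{\T}|\ZZ_{\oS_k})
 =\liminf_{n\to\infty}\frac1n\log|\M_{\T}|
 \geq\sum_{s\in\T}R_s.
\]
This is (\ref{eq:enc}).

For (\ref{eq:dec}) we use the standard estimate behind \cite[Lemma 1.3.2]{HAN}. Fix $j$ and $\T\subset\D(j)$. Put $V\equiv(Y_j,M_{\D(j)\setminus\T})$, and let $\hM_{\T}$ be the estimate of $M_{\T}$ made by Decoder $j$. Given $V$, this estimate is independent of $M_{\T}$. Given $(V,\hM_{\T})$, it is therefore correct with probability $\mu_{M_{\T}|V}(\hM_{\T}|V)$. For every $\gamma>0$, it follows that
\begin{align*}
 \Prob\bigl(\mu_{M_{\T}|V}(M_{\T}|V)<2^{-n\gamma}\bigr)
 &\leq\Prob(\hM_{\T}\neq M_{\T})
 +\Prob\bigl(\hM_{\T}=M_{\T},\ \mu_{M_{\T}|V}(\hM_{\T}|V)<2^{-n\gamma}\bigr)
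 \\
 &\leq\Prob(\hM_{\T}\neq M_{\T})+2^{-n\gamma}
 \to0.
\end{align*}
Thus the right side of (\ref{eq:dec}) is zero, and $R_{\cS}\in\RIT$.
\hfill\IEEEQED

\section{Construction of Channel Code}
\label{sec:code}

We recall the code of \cite{M22}. Fix an auxiliary source. For each $s$, fix a finite set $\C_s$, an element $c_s\in\C_s$, and functions $f_s:\Z_s\to\C_s$ and $g_s:\Z_s\to\M_s$. Write
\[
 h_s\equiv(f_s,g_s),
 \qquad
 N_s\equiv|\C_s||\M_s|,
 \qquad
 N_{\T}\equiv\prod_{s\in\T}N_s.
\]

Given messages $m_{\cS}$, Generators $1,\ldots,K$ run in order. Generator $k$ receives $z_{\oS_k}$ from its predecessors and draws $z_{\cS_k}$ with probability proportional to
\begin{equation}
 \mu(z_{\cS_k}|z_{\oS_k})\,
 \chi\bigl(h_{\cS_k}(z_{\cS_k})=(c_{\cS_k},m_{\cS_k})\bigr).
 \label{eq:generator}
\end{equation}
If all these weights vanish, it \emph{fails} and outputs a fixed vector.

We realize Generator $k$ as a function of its inputs and a seed, with the $K$ seeds independent and uniform on $[0,1]$. For now the seeds are shared by the encoders; they will be fixed in Section~\ref{sec:achievability}. By the two facts in Section~\ref{sec:access}, Encoder $i$ can run every Generator $k$ with $i\in\I_k$. It thereby obtains $z_{\cS(i)}$, and it draws its channel input from $\mu_{X_i|Z_{\cS(i)}}(\cdot|z_{\cS(i)})$.

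Decoder $j$ observes $y_j$, draws $z'_{\D(j)}$ with probability proportional to
\begin{equation}
 \mu(z'_{\D(j)}|y_j)\,
 \chi\bigl(f_{\D(j)}(z'_{\D(j)})=c_{\D(j)}\bigr),
 \label{eq:decoder}
\end{equation}
and outputs $g_{\D(j)}(z'_{\D(j)})$. If all these weights vanish, its output is arbitrary. Let $\Error(f_{\cS},g_{\cS},c_{\cS})$ be the probability that some generator fails or some decoder outputs a wrong message.

Let $\fE_k$ be the family of nonempty sets $\T\subset\cS_k$ with $N_s>1$ for all $s\in\T$. Let $\fD_j$ be the family of sets $\T\subset\D(j)$ with $|\M_s|>1$ for some $s\in\T$. Define
\begin{equation}
 \Delta(z_{\cS},y_{\J})
 \equiv
 \sum_{k=1}^K\sum_{\T\in\fE_k}N_{\T}\,\mu(z_{\T}|z_{\oS_k})
 +\sum_{j\in\J}\sum_{\T\in\fD_j}
 \frac1{|\C_{\T}|\,\mu(z_{\T}|y_j,z_{\D(j)\setminus\T})}.
 \label{eq:delta}
\end{equation}

\begin{thm}
\label{thm:code}
Let $F_s:\Z_s\to\C_s$ and $G_s:\Z_s\to\M_s$, $s\in\cS$, be mutually independent random functions that have the hash property of Appendix~\ref{app:hash} with parameters $(\alpha_{F_s},\beta_{F_s})$ and $(\alpha_{G_s},\beta_{G_s})$. Put
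\begin{equation}
 \alpha\equiv\prod_{s\in\cS}\alpha_{F_s}\alpha_{G_s},
 \qquad
 \beta\equiv\sum_{s\in\cS}[\beta_{F_s}+\beta_{G_s}].
 \label{eq:ab}
\end{equation}
Let $C_{\cS}$ be uniform on $\C_{\cS}$ and independent of these functions.
\begin{enumerate}
 \item At every block length,
 \begin{equation}
  E\bigl[\Error(F_{\cS},G_{\cS},C_{\cS})\bigr]
  \leq
  E_{\mu}\Bigl[\min\bigl\{1,\ K[\alpha-1]+[K+1]\beta+\alpha\Delta(Z_{\cS},Y_{\J})\bigr\}\Bigr].
  \label{eq:oneshot}
 \end{equation}
 \item Suppose that $\alpha\to1$, $\beta\to0$, $\frac1n\log|\C_s|\to r_s$, and $\frac1n\log|\M_s|\to R_s$ as $n\to\infty$. Suppose also that (\ref{eq:enc}) holds strictly whenever $\T\in\fE_k$ for some $n$, and that (\ref{eq:dec}) holds strictly whenever $\T\in\fD_j$ for some $n$. Then there are realizations $(f_{\cS},g_{\cS},c_{\cS})$, one for each $n$, such that $\Error(f_{\cS},g_{\cS},c_{\cS})\to0$.
\end{enumerate}
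\end{thm}

When all inequalities in (\ref{eq:enc}) and (\ref{eq:dec}) are strict, the second part is \cite[Theorem 2]{M22}. In particular, it applies to the sparse matrices recalled in Appendix~\ref{app:hash}.

\section{Proof of Theorem~\ref{thm:code}}

First fix $f_{\cS}$ and $g_{\cS}$. Consider $(z_{\cS},y_{\J})$ such that $\mu(z_{\cS})>0$ and $\mu(z_{\D(j)}|y_j)>0$ for all $j$; these conditions hold $\mu$-almost surely. Define
\begin{align*}
 a_k&\equiv N_{\cS_k}\sum_{z'_{\cS_k}}\mu(z'_{\cS_k}|z_{\oS_k})\,
 \chi\bigl(h_{\cS_k}(z'_{\cS_k})=h_{\cS_k}(z_{\cS_k})\bigr),
 \\
 b_j&\equiv\sum_{z'_{\D(j)}}
 \frac{\mu(z'_{\D(j)}|y_j)}{\mu(z_{\D(j)}|y_j)}\,
 \chi\bigl(f_{\D(j)}(z'_{\D(j)})=f_{\D(j)}(z_{\D(j)}),\
 g_{\D(j)}(z'_{\D(j)})\neq g_{\D(j)}(z_{\D(j)})\bigr).
\end{align*}
The term $z'_{\cS_k}=z_{\cS_k}$ shows that $a_k>0$.

The generators can output $z_{\cS}$ without failure only if $(C_{\cS},M_{\cS})=h_{\cS}(z_{\cS})$, an event of probability $1/N_{\cS}$. By (\ref{eq:generator}) and (\ref{eq:factor}), the probability that they do so is
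\[
 \frac1{N_{\cS}}\prod_{k=1}^K
 \frac{\mu(z_{\cS_k}|z_{\oS_k})}{a_k/N_{\cS_k}}
 =\frac{\mu(z_{\cS})}{\prod_k a_k}.
\]
The channel output then has the distribution $\mu_{Y_{\J}|Z_{\cS}}(\cdot|z_{\cS})$.

Given the output $y_{\J}$, the decoders act independently. In (\ref{eq:decoder}), the candidates carrying the correct messages have total weight at least $\mu(z_{\D(j)}|y_j)$, and the others have total weight $b_j\,\mu(z_{\D(j)}|y_j)$. So Decoder $j$ is correct with probability at least $1/[1+b_j]$. We obtain
\begin{equation}
 1-E\bigl[\Error(f_{\cS},g_{\cS},C_{\cS})\bigr]
 \geq E_{\mu}[W],
 \qquad
 W\equiv\frac1{\prod_k a_k\prod_j[1+b_j]}.
 \label{eq:change}
\end{equation}
On the right side, the distribution of $(Z_{\cS},Y_{\J})$ does not depend on the functions. We may therefore fix $(z_{\cS},y_{\J})$ and average $W$ over $(F_{\cS},G_{\cS})$.

For positive numbers $t_l$, two applications of $1+x\leq e^x$ give
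\[
 \prod_l t_l^{-1}\geq\exp\Bigl(-\sum_l[t_l-1]\Bigr)\geq1-\sum_l[t_l-1].
\]
Let $\E$ be the event that Lemma~\ref{lem:collision} in Appendix~\ref{app:hash} associates with $z_{\cS}$, and let $\chi_{\E}$ be its indicator. Since $W\geq\chi_{\E}W$, we have
\begin{equation}
 W\geq\chi_{\E}\Bigl[K+1-\sum_k a_k-\sum_j b_j\Bigr].
 \label{eq:tangent}
\end{equation}
It remains to bound the means of $\chi_{\E}a_k$ and $\chi_{\E}b_j$.

For $a_k$, group the vectors $z'_{\cS_k}$ according to the set $\T\equiv\{s\in\cS_k:z'_s=z_s,\ N_s>1\}$. This set is empty or belongs to $\fE_k$. By (\ref{eq:collision-h}), the indicator in $a_k$, multiplied by $\chi_{\E}$, has mean at most $\alpha N_{\T}/N_{\cS_k}$. The group has conditional probability at most $\mu(z_{\T}|z_{\oS_k})$, which is read as 1 when $\T=\emptyset$. Hence
\begin{equation}
 E_{FG}[\chi_{\E}a_k]
 \leq\alpha+\alpha\sum_{\T\in\fE_k}N_{\T}\,\mu(z_{\T}|z_{\oS_k}).
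 \label{eq:mean-a}
\end{equation}

For $b_j$, group the vectors $z'_{\D(j)}$ according to the set $\T\equiv\{s\in\D(j):z'_s\neq z_s\}$. Only sets $\T\in\fD_j$ can produce a wrong message. By (\ref{eq:collision-f}), the indicator in $b_j$, multiplied by $\chi_{\E}$, has mean at most $\alpha/|\C_{\T}|$. The group has conditional probability at most $\mu(z_{\D(j)\setminus\T}|y_j)$. Hence
\begin{equation}
 E_{FG}[\chi_{\E}b_j]
 \leq\sum_{\T\in\fD_j}\frac{\alpha}{|\C_{\T}|}\cdot
 \frac{\mu(z_{\D(j)\setminus\T}|y_j)}{\mu(z_{\D(j)}|y_j)}
 =\sum_{\T\in\fD_j}
 \frac{\alpha}{|\C_{\T}|\,\mu(z_{\T}|y_j,z_{\D(j)\setminus\T})}.
 \label{eq:mean-b}
\end{equation}

Combining (\ref{eq:tangent})--(\ref{eq:mean-b}) with $\Prob(\E)\geq1-\beta$ gives
\[
 1-E_{FG}[W]\leq K[\alpha-1]+[K+1]\beta+\alpha\Delta(z_{\cS},y_{\J}).
\]
The left side is also at most 1. Averaging over $\mu$ and using (\ref{eq:change}) proves (\ref{eq:oneshot}).

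For the second part, consider any term of $\Delta(Z_{\cS},Y_{\J})$. The corresponding inequality (\ref{eq:enc}) or (\ref{eq:dec}) is strict. By the definitions of $\uH$ and $\oH$, there is $\gamma>0$ such that the term is at most $2^{-n\gamma}$ with probability tending to one. The number of terms is bounded, so $\Delta(Z_{\cS},Y_{\J})\to0$ in probability. The right side of (\ref{eq:oneshot}) then tends to zero by bounded convergence. For each $n$, choose a realization whose error probability does not exceed the average.
\hfill\IEEEQED

\section{Proof of Achievability}
\label{sec:achievability}

Let $R_{\cS}\in\RIT$, and fix an auxiliary source and numbers $r_{\cS}$ satisfying (\ref{eq:enc}) and (\ref{eq:dec}). Let $\cP$ be the set of messages that have $R_s>0$ and are requested by some decoder. For $s\in\cP$, condition (\ref{eq:dec}) with $\T=\{s\}$ gives $r_s\geq0$. Put $L\equiv|\cS|$, and take $\e>0$ such that $[L+1]\e<R_s$ for all $s\in\cP$. Define
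\[
 (r'_s,R'_s)\equiv
 \begin{cases}
  (r_s+L\e,\ R_s-[L+1]\e)&\text{if }s\in\cP,\\
  (\max\{r_s-\e,0\},\ 0)&\text{if }s\notin\cP.
 \end{cases}
\]
Take $|\C_s|=\lceil2^{nr'_s}\rceil$ and $|\M_s|=\lceil2^{nR'_s}\rceil$. Let all $F_s$ and $G_s$ be independent random binnings, so that $\alpha=1$ and $\beta=0$.

If $N_s>1$, then $r'_s+R'_s\leq r_s+R_s-\e$. Hence $(r'_{\cS},R'_{\cS})$ satisfies (\ref{eq:enc}) strictly for every $\T\in\fE_k$. Every $\T\in\fD_j$ meets $\cP$, so
\[
 \sum_{s\in\T}r'_s\geq\sum_{s\in\T}r_s+L\e-[L-1]\e.
\]
Hence (\ref{eq:dec}) is strict for these sets. Theorem~\ref{thm:code} now gives codes of rates $R'_{\cS}$ with vanishing error probability.

For each $n$, fix the $K$ seeds at values for which the error probability does not exceed its average. The terminals then use only private randomness. A message that no decoder requests can be given its full rate $R_s$, because the encoders may ignore it. Thus the vector with components $R_s-[L+1]\e$ on $\cP$ and $R_s$ elsewhere is achievable. Letting $\e\to0$ yields $R_{\cS}\in\ROP$, which completes the proof of Theorem~\ref{thm:capacity}.
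\hfill\IEEEQED

\begin{rem}
\label{rem:boundary}
One cannot always make all of (\ref{eq:enc}) and (\ref{eq:dec}) strict. Suppose that there is one encoder, and that some decoder requests only Message $s$ and observes a constant. Strictness would require $\oH(\ZZ_s)<r_s<\uH(\ZZ_s)$, which is impossible, although other messages may have positive achievable rates. This is why Theorem~\ref{thm:code} involves only the families $\fE_k$ and $\fD_j$. Disregarding errors in components that carry no message is the idea of non-unique decoding \cite{NE09}.
\end{rem}

\appendix

\subsection{Information-Spectrum Quantities}
\label{app:spectrum}

Let $(\UU,\VV)=\{(U_n,V_n)\}_{n=1}^{\infty}$, where each $U_n$ is discrete, and put $\xi_n\equiv-\frac1n\log\mu_{U_n|V_n}(U_n|V_n)\geq0$. Following \cite{HAN}, we define
\[
 \uH(\UU|\VV)\equiv\sup\{\theta:\Prob(\xi_n<\theta)\to0\},
 \qquad
 \oH(\UU|\VV)\equiv\inf\{\theta:\Prob(\xi_n>\theta)\to0\}.
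\]
The condition is omitted when $V_n$ is constant.

\subsection{$(\alpha,\beta)$-Hash Property}
\label{app:hash}

\begin{df}[\cite{MM10b}\cite{CRNG}]
Let $F$ be a random function from $\Z$ to a finite set $\C$, and let $\alpha_F\geq1$ and $\beta_F\geq0$. Call $z'\neq z$ \emph{exceptional} for $(F,z)$ if $\Prob(F(z')=F(z))>\alpha_F/|\C|$. We say that $F$ has the \emph{hash property} with parameters $(\alpha_F,\beta_F)$ if, for every $z\in\Z$,
\begin{equation}
 \sum_{z'\text{ exceptional for }(F,z)}\Prob(F(z')=F(z))\leq\beta_F.
 \label{eq:hash}
\end{equation}
\end{df}

Requiring $\alpha_F\geq1$ loses nothing, since increasing $\alpha_F$ preserves (\ref{eq:hash}). A random binning, whose values are independent and uniform on $\C$, has parameters $(1,0)$. Theorem~\ref{thm:capacity} needs no other example.

Sparse matrices give a further example. Fix $0<\rho<1$. Start from the $\rho n\times n$ zero matrix over a finite field, and in each column add $\tau$ independent uniform nonzero elements at independent uniform positions. Let $\C$ be the union of the images of the possible matrices. For a suitable even $\tau=O(\log n)$, this ensemble has the hash property with $\alpha_F\to1$ and $\beta_F\to0$ \cite[Theorem 2]{MM10a}\cite[Section III-B]{MM10b}.

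\begin{lem}
\label{lem:collision}
Let $F_{\cS}$, $G_{\cS}$, $\alpha$, and $\beta$ be as in Theorem~\ref{thm:code}, and fix $z_{\cS}$. There is an event $\E$, determined by $(F_{\cS},G_{\cS})$, with $\Prob(\E)\geq1-\beta$ and the following property. For every $\U\subset\cS$ and every $z'_{\U}$,
\begin{align}
 \Prob\bigl(\E,\ F_{\U}(z'_{\U})=F_{\U}(z_{\U})\bigr)
 &\leq\alpha\prod_{s\in\U:\,z'_s\neq z_s}\frac1{|\C_s|},
 \label{eq:collision-f}
 \\
 \Prob\bigl(\E,\ F_{\U}(z'_{\U})=F_{\U}(z_{\U}),\ G_{\U}(z'_{\U})=G_{\U}(z_{\U})\bigr)
 &\leq\alpha\prod_{s\in\U:\,z'_s\neq z_s}\frac1{N_s}.
 \label{eq:collision-h}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $\E$ be the event that, for every $s$, no point exceptional for $(F_s,z_s)$ has the same $F_s$-value as $z_s$, and no point exceptional for $(G_s,z_s)$ has the same $G_s$-value as $z_s$. The union bound and (\ref{eq:hash}) give $\Prob(\E)\geq1-\beta$.

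Consider the event in (\ref{eq:collision-f}) or (\ref{eq:collision-h}). If it requires a collision at an exceptional point, it is empty. Otherwise, drop $\E$ and use the independence of the functions. For each $s$ with $z'_s\neq z_s$, a collision under $F_s$ has probability at most $\alpha_{F_s}/|\C_s|$, and a required collision under $G_s$ has probability at most $\alpha_{G_s}/|\M_s|$. Multiplying these bounds and using (\ref{eq:ab}) proves the lemma.
\end{IEEEproof}

\end{document}
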